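# A Short Proof of the Block-to-Block Distribution Matching Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A block-to-block distribution matcher maps $m$ uniform bits to $n$ bits that imitate a nondegenerate binary memoryless source. Böcherer and Amjad showed that if the informational divergence per output bit and the probability of decoding error must both vanish, then the largest limit of $m/n$ is the entropy of the source, even for random encoders. A short, self-contained proof is given. One application of Jensen's inequality yields a bound with a parameter $s$. For $s<1$, the bound is the converse. For $s>1$, it shows that one-to-one matchers with vanishing divergence per bit automatically approach the maximum rate, and such matchers exist by the pigeonhole principle. The same bound determines the rate of the practical matcher of Böcherer and Amjad, whose asymptotic optimality is also reproved.

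## I. Introduction

A distribution matcher turns fair coin flips into bits that imitate a biased source, in such a way that the coin flips can be recovered. The imitation is judged by the informational divergence (I-divergence) per output bit. Böcherer and Amjad [1] studied *block-to-block* (b2b) matchers, whose input and output lengths are fixed, and proved that the maximum rate is the entropy of the target. They attain it both with a zero-error matcher and with a practical *$\epsilon$-error* matcher built from a fixed-to-variable length (f2v) code [2].

The known proofs use separate tools for the two directions. In [1], achievability rests on typical sequences. The converse combines Fano's inequality and data processing with a theorem stating that vanishing I-divergence per bit forces the entropy rate to converge. That theorem, which also supplies the rate of the practical matcher, is proved with chain rules, a Pinsker inequality and a continuity estimate on rooted trees [3], [4].

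The shortest route that we know from later work is the following. For the converse, one passes to the average letter distribution by subadditivity and concavity of entropy, and then applies Pinsker's inequality and continuity of entropy [5, Lemma 12]. Fano's inequality must be added to allow decoding errors. For achievability, one rounds the target to a type, estimates the size of the type class, and uses continuity again [6].

Here both directions come from a single inequality. The point is that the size of the codebook never has to be estimated. We let the pigeonhole principle choose an input length for which the I-divergence is small. The inequality that proves the converse then shows that this unknown length is asymptotically optimal. The maximum rate is thus found from Jensen's inequality, the pigeonhole principle and one derivative, with none of the results listed above. The practical matcher additionally needs Chebyshev's inequality.

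The theorem and the practical matcher are due to [1], and our contribution is the proof. Its ingredients are classical and are credited where they appear. We do not recover the sharper results on the growth of the unnormalized I-divergence in [7]–[9].

Sec. II states the theorem. Secs. III and IV determine the maximum rate. Sec. V recalls the practical matcher, and Sec. VI analyzes it.

## II. Problem Statement

### A. Matching

Logarithms have base 2. Fix a distribution $P_Y$ on $\{0,1\}$ with $0<P_Y(0)<1$ and entropy $\mathbb H(P_Y)$. For a binary word $y$ of length $\ell(y)$, let $P(y)=\prod_{i=1}^{\ell(y)}P_Y(y_i)$. For a random word $X$, let

$$
\mathbb D(P_X\Vert P)=\mathbb E\log\frac{P_X(X)}{P(X)}.
$$

A set of words is *prefix-free* if no member is a prefix of another. An example is $\{0,1\}^n$. An infinite sequence begins with at most one member of such a set. Hence $P$ sums to at most one over the set, and $\mathbb D(P_X\Vert P)\ge0$ by Jensen's inequality whenever $X$ takes its values there.

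Let $B^m$ be uniform on $\{0,1\}^m$. A b2b *encoder*, which may be random, maps $B^m$ to a word $X\in\{0,1\}^n$. A *decoder* is a function $\varphi$ of $X$, and its probability of error is $P_e=\Pr[\varphi(X)\ne B^m]$. A pair is *one-to-one* if the encoder is deterministic and injective and the decoder inverts it. As in [1], a rate $R$ is *achievable* if there are encoder-decoder pairs, with $m$ depending on $n$, such that

$$
\frac mn\to R,\qquad \frac{\mathbb D(P_X\Vert P)}{n}\to0,\qquad P_e\to0\qquad\text{as }n\to\infty. \tag{1}
$$

### B. Maximum Matching Rate

**Theorem** (Böcherer and Amjad [1]). *Let $P_Y$ be binary with $0<P_Y(0)<1$.*

1. *Every achievable rate satisfies $R\le\mathbb H(P_Y)$.*
2. *The rate $\mathbb H(P_Y)$ is achieved by one-to-one pairs, and so with zero error.*
3. *The rate $\mathbb H(P_Y)$ is achieved, for suitable parameters, by the $\epsilon$-error matcher of Sec. V. The I-divergence per bit of this matcher is at most that of its inner f2v code.*

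## III. Converse

Define

$$
\psi(s)=\log\bigl[P_Y(0)^s+P_Y(1)^s\bigr].
$$

Since $\psi(1)=0$ and $\psi'(1)=-\mathbb H(P_Y)$, we have

$$
\frac{\psi(s)}{1-s}\to\mathbb H(P_Y)\qquad\text{as }s\to1. \tag{2}
$$

In this section, the encoder output $X$ may range over any finite prefix-free set $\mathcal S$. This costs nothing and covers f2v codes as well. We write $L=\mathbb E[\ell(X)]$ and $D=\mathbb D(P_X\Vert P)$. For a b2b matcher, $L=n$.

**Proposition 1.** *For $0\le s\le1$, every encoder-decoder pair satisfies*

$$
(1-s)\,m\,(1-P_e)\le L\psi(s)+sD+1. \tag{3}
$$

*A one-to-one pair satisfies (3) also for $s>1$.*

*Proof:* Let $A=1$ if decoding is correct and $A=0$ otherwise, and let $J$ be the joint distribution of $(X,A)$. Clearly $J(y,a)\le P_X(y)$. Also $J(y,a)\le2^{-ma}$, because $X=y$ and $A=1$ imply $B^m=\varphi(y)$. For $0\le s\le1$, the weighted geometric mean of these two bounds gives

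$$
J(X,A)\le P_X(X)^s\,2^{-(1-s)mA}. \tag{4}
$$

For a one-to-one pair, both sides of (4) equal $2^{-m}$, whatever the value of $s$.

Put $T(y)=P(y)^s\,2^{-\ell(y)\psi(s)}$. This is the probability that a sequence of iid bits with distribution $P_Y(\cdot)^s\,2^{-\psi(s)}$ begins with $y$. Then

$$
\begin{aligned}
(1-s)m(1-P_e)-L\psi(s)-sD
&=\mathbb E\log\frac{T(X)}{P_X(X)^s\,2^{-(1-s)mA}}\\
&\overset{(a)}{\le}\mathbb E\log\frac{T(X)}{J(X,A)}
\overset{(b)}{\le}\log\sum_{a\in\{0,1\}}\sum_{y\in\mathcal S}T(y)
\overset{(c)}{\le}1,
\end{aligned}
$$

where (a) is (4), (b) is Jensen's inequality, and (c) holds because $\mathcal S$ is prefix-free. ∎

**Proposition 2.** *If a sequence of pairs has $L\to\infty$, $D/L\to0$ and $P_e\to0$, then $\limsup m/L\le\mathbb H(P_Y)$. If the pairs are moreover one-to-one, then $m/L\to\mathbb H(P_Y)$.*

*Proof:* Divide (3) by $(1-s)L$. For fixed $s\in(0,1)$, this gives $\limsup m/L\le\psi(s)/(1-s)$. For one-to-one pairs and fixed $s>1$, the division reverses the inequality and gives $\liminf m/L\ge\psi(s)/(1-s)$. Now let $s\to1$ and use (2). ∎

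With $L=n$, the first statement is part 1 of the theorem.

*Remark:* The ratio in (2) is the Rényi entropy of order $s$. For one-to-one block codes, (3) is, up to the additive 1, an instance of the variational characterization of Rényi entropy [10, Theorem 1]. The indicator $A$ is borrowed from the usual proof of Fano's inequality, and taking an order close to one is familiar from Arimoto's converse [11]. The conclusions of Prop. 2 were obtained by other means in [4, Props. 7 and 8] and, for error-free block codes, in [5, Lemmas 12 and 13].

## IV. Zero-Error Achievability

By Prop. 2, it is enough to make the I-divergence small, for any input length whatsoever.

**Proposition 3.** *For every $n$, there are an $m\in\{0,\dots,n\}$ and a one-to-one b2b pair with $D\le\log(n+1)$.*

*Proof:* List the probabilities $P(y)$, $y\in\{0,1\}^n$, as $p_1\ge p_2\ge\dots\ge p_{2^n}$. Cut the list into $n+1$ groups that start at the positions $1,2,4,\dots,2^n$. Some group has total probability at least $1/(n+1)$. If it starts at position $2^m$, then it has at most $2^m$ entries, none larger than $p_{2^m}$. Hence

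$$
2^m p_{2^m}\ge\frac1{n+1}.
$$

Map the $2^m$ inputs bijectively to the first $2^m$ words of the list. Then

$$
D=\mathbb E\log\frac{2^{-m}}{P(X)}\le\log\frac{2^{-m}}{p_{2^m}}\le\log(n+1).\qquad∎
$$

These pairs have $P_e=0$ and $D/n\to0$, so Prop. 2 gives $m/n\to\mathbb H(P_Y)$. This proves part 2, and the maximum matching rate is therefore $\mathbb H(P_Y)$.

*Remark:* Codebooks of most probable words appear in [1, Sec. IV-A]. The grouping is that of Cauchy's condensation test. It replaces the $n+1$ type classes of the usual argument and makes no use of the product form of the target.

## V. $\epsilon$-Error Matching: Code Construction

It remains to prove part 3. The constructions in this section are those of [1] and [2].

### A. The Inner Code

An *f2v code* maps $j\ge1$ uniform bits bijectively to a word $U$ in a prefix-free set $\mathcal C$. Write $L_j=\mathbb E[\ell(U)]$ and $D_j=\mathbb D(P_U\Vert P)$, and let $\lambda_j$ be the greatest codeword length. Taking $s=0$ in (3) gives $L_j\ge j-1$. We may use any sequence of f2v codes with

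$$
D_j/L_j\to0\qquad\text{as }j\to\infty. \tag{5}
$$

Tunstall codes [12] have this property, by the following argument from [2, Prop. 6]. Start with the empty word, and repeatedly replace a most probable word $w$ by $w0$ and $w1$ until there are $2^j$ words. The set remains prefix-free with total probability one, so every replaced word has $P(w)\ge2^{-j}$. With $\mu=\min\{P_Y(0),P_Y(1)\}$, every final word therefore has probability at least $\mu2^{-j}$. Thus $D_j\le\log(1/\mu)$, and (5) follows. The optimal f2v codes used in [1] minimize $D_j/L_j$, so they satisfy (5) as well.

### B. Encoder and Decoder

Let $m=jk$ and $n\ge kL_j$. The encoder applies the inner code to the $k$ blocks of $j$ input bits and concatenates the results into $C=U_1\cdots U_k$. It then appends iid bits drawn from $P_Y$ and outputs the first $n$ bits of the resulting sequence. Call this output $V$.

The decoder parses $k$ codewords from the start of $V$ and inverts them. If $V$ ends too early, it returns a fixed message. Both sides store only the table of $2^j$ codewords, however large $k$ is.

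## VI. $\epsilon$-Error Matching: Analysis

### A. Informational Divergence

**Proposition 4.** *For every inner code and all $n\ge kL_j$,*

$$
\frac{\mathbb D(P_V\Vert P)}{n}\le\frac{D_j}{L_j}.
$$

*Proof:* We use the standard data processing argument, which treats padding and truncation together. The word $C$ is uniform on the prefix-free set $\mathcal C^k$, and $\mathbb D(P_C\Vert P)=kD_j$. Let $K(v|c)=\Pr[V=v\mid C=c]$. Then $P(c)K(v|c)$ is the probability that an iid $P_Y$ sequence begins with both $c$ and $v$. These events are disjoint for distinct $c\in\mathcal C^k$, so $\sum_cP(c)K(v|c)\le P(v)$. By Jensen's inequality,

$$
\mathbb D(P_V\Vert P)-kD_j
=\mathbb E\log\frac{P_V(V)\,P(C)}{P(V)\,P_C(C)}
\le\log\sum_v\frac{P_V(v)}{P(v)}\sum_cP(c)K(v|c)\le0.
$$

Dividing by $n\ge kL_j$ proves the claim. ∎

### B. Probability of Error

Decoding is correct whenever $\ell(C)\le n$. The length $\ell(C)$ is a sum of $k$ iid terms. Its mean is $kL_j$, and its variance is at most $k\,\mathbb E[\ell(U)^2]\le kL_j\lambda_j\le n\lambda_j$. For $n>kL_j$, Chebyshev's inequality gives

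$$
P_e\le\frac{n\lambda_j}{(n-kL_j)^2}. \tag{6}
$$

In particular, for fixed $j$ and $\epsilon>0$ and $n=\lceil(1+\epsilon)kL_j\rceil$, as in [1], we have $P_e\to0$ as $k\to\infty$.

### C. Rate

The inner codes are one-to-one with $L_j\to\infty$, so (5) and Prop. 2 give $j/L_j\to\mathbb H(P_Y)$.

We now choose a single sequence of matchers that satisfies (1). For each large $n$, let $j$ be the largest index with $\lambda_j\le n^{1/4}$. A largest index exists because $\lambda_j\ge j-1$, and it tends to infinity with $n$ because every fixed index eventually qualifies. Put $k=\lfloor(n-n^{2/3})/L_j\rfloor$, so that

$$
n^{2/3}\le n-kL_j\le n^{2/3}+n^{1/4}.
$$

By (6), $P_e\le n^{-1/12}\to0$. By Prop. 4 and (5), the I-divergence per bit tends to zero. Finally,

$$
\frac mn=\frac{j}{L_j}\cdot\frac{kL_j}{n}\to\mathbb H(P_Y).
$$

This proves part 3 and completes the proof of the theorem. ∎

## References

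Numbered results are cited as they appear in the arXiv versions.

[1] G. Böcherer and R. A. Amjad, "Block-to-block distribution matching," arXiv:1302.1020, 2013.

[2] R. A. Amjad and G. Böcherer, "Fixed-to-variable length distribution matching," in *Proc. IEEE Int. Symp. Inf. Theory*, 2013. arXiv:1302.0019.

[3] G. Böcherer, "Rooted trees with probabilities revisited," arXiv:1302.0753, 2013.

[4] G. Böcherer and R. A. Amjad, "Informational divergence and entropy rate on rooted trees with probabilities," in *Proc. IEEE Int. Symp. Inf. Theory*, 2014. arXiv:1310.2882.

[5] P. Schulte, R. A. Amjad, T. Wiegart, and G. Kramer, "Invertible low-divergence coding," *IEEE Trans. Inf. Theory*, vol. 68, no. 1, pp. 178–192, 2022. arXiv:2010.10583.

[6] P. Schulte and G. Böcherer, "Constant composition distribution matching," *IEEE Trans. Inf. Theory*, vol. 62, no. 1, pp. 430–434, 2016. arXiv:1503.05133.

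[7] P. Schulte and B. C. Geiger, "Divergence scaling of fixed-length, binary-output, one-to-one distribution matching," in *Proc. IEEE Int. Symp. Inf. Theory*, 2017. arXiv:1701.07371.

[8] G. Kramer, "Divergence scaling for distribution matching," in *Proc. IEEE Int. Symp. Inf. Theory*, 2021. arXiv:2105.00406.

[9] F. Diedolo and G. Kramer, "Divergence-minimizing distribution matching for parallel channels and channels with memory," arXiv:2609.34779, 2026.

[10] O. Shayevitz, "A note on a characterization of Rényi measures and its relation to composite hypothesis testing," arXiv:1012.4401, 2010.

[11] S. Arimoto, "On the converse to the coding theorem for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 19, no. 3, pp. 357–359, 1973.

[12] B. P. Tunstall, "Synthesis of noiseless compression codes," Ph.D. dissertation, Georgia Institute of Technology, 1967.
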